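# Learning Fairness from Efficiency in Repeated Bilateral Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Cesari and Colomboni (2026) recently proved that a Hölder mean of order $\lambda\in(0,1]$ of the seller's and buyer's gains can be optimized with regret $\widetilde\Theta(T^{2/3})$, when the valuations are independent and have bounded densities. Their algorithm changes at $\lambda=1/2$, but their rate does not. We determine how much of this result survives without independence. The two acceptance bits are then insufficient, so we also reveal the realized gain from trade, though not how it is split. For i.i.d. valuation pairs with bounded marginal densities and each fixed $\lambda\in[0,1)$, we find the minimax regret up to constant factors. It is $T^{2/3}$ for $1/2<\lambda<1$, it is $(T\log T)^{2/3}$ for $\lambda\in\{0,1/2\}$, and it is
$$T^{3/(4+\lambda)}(\log T)^{(1+\lambda)/(4+\lambda)}\qquad\text{for }0<\lambda<1/2 .$$
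In this setting, the order $1/2$ is thus a phase transition for all algorithms. The lower bounds hold for joint densities arbitrarily close to the uniform one, with exactly its marginals, its two-bit feedback law and its expected gain from trade at every price. They rest on perturbations that move the fairest price but can be detected only at distant, costly prices.

## 1 Introduction

In each round $t$ of repeated bilateral trade, a learner offers a price $P_t\in[0,1]$ to a seller and a buyer with hidden valuations $S_t,B_t\in[0,1]$. Their answers are $Y_t:=\mathbb I\{S_t\le P_t\}$ and $Z_t:=\mathbb I\{P_t\le B_t\}$. When both accept, the learner scores $M_\lambda(P_t-S_t,B_t-P_t)$, where
$$M_\lambda(x,y):=\Big(\frac{x^\lambda+y^\lambda}{2}\Big)^{1/\lambda}\quad(0<\lambda\le1),\qquad M_0(x,y):=\sqrt{xy}.$$
Order $1$ measures efficiency, and order $0$ is Nash fairness.

For independent valuations with bounded densities, Bachoc et al. (2026a) obtain regret $\widetilde\Theta(T^{2/3})$ for every $\lambda\in(0,1]$. A scouting algorithm with uniform exploration suffices when $\lambda\ge1/2$. Below $1/2$, their reconstruction kernel is more singular, and they recover the same rate with a zooming algorithm. This leaves open whether the singularity is ever a statistical obstacle. We show that it becomes one when independence is removed.

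### 1.1 Contributions

With dependent valuations, some feedback beyond $(Y_t,Z_t)$ is necessary (Section 3). We give the learner the realized gain from trade
$$W_t:=(B_t-S_t)\,\mathbb I\{S_t\le P_t\le B_t\},$$
and call $(Y_t,Z_t,W_t)$ *surplus feedback*. It describes a platform that can measure the value created by a completed trade but cannot tell who received it. For $\lambda=1$, it reveals the reward. For $\lambda\in[0,1)$, define
$$r_\lambda(T):=\begin{cases}T^{3/(4+\lambda)}(\log T)^{(1+\lambda)/(4+\lambda)},&0<\lambda<1/2,\\ (T\log T)^{2/3},&\lambda\in\{0,1/2\},\\ T^{2/3},&1/2<\lambda<1.\end{cases}\tag{1}$$

Our main result is a lower bound of order $r_\lambda(T)$ under surplus feedback (Theorem 2.3). It holds even if the learner knows both marginals and the whole efficiency curve, and knows that the joint density is uniformly close to $1$. We match it by an upper bound that needs only bounded marginal densities (Theorem 2.2).

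Hence observing efficiency can replace independence, at the exponent $2/3$, for the Nash mean and for $\lambda\ge1/2$, and for no order in between. As $\lambda$ decreases from $1/2$ to $0$, the exponent rises towards $3/4$. It falls back to $2/3$ at $\lambda=0$.

For $0<\lambda<1/2$, the exponent also stays above $2/3$ when any fixed number of derivatives of the density are bounded by a sufficiently large constant (Theorem 2.4).

### 1.2 Techniques and challenges

Zooming succeeds in Bachoc et al. (2026a) because the singular part of the reward at $p$ can be measured at prices near $p$. When $p$ is good, these prices are cheap. Our lower bound must make all such measurements useless.

At price $q$, trades of surplus $w$ come from the pairs $(s,s+w)$ with $q-w\le s\le q$. Suppose that we add $g(b-s)\big(u'(s)+u'(b)\big)$ to the joint density. The density of the observed surplus changes by
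$$g(w)\big[u(q)-u(q-w)+u(q+w)-u(q)\big]=g(w)\big[u(q+w)-u(q-w)\big].$$
The local term $u(q)$ cancels. If $u$ lives near the optimal price and $g$ lives away from zero, the learner sees only *echoes* of $u$, at prices with a constant gap. The fair reward, however, changes by an integral of $u$ against a kernel of size $|x|^{\lambda-1}$, for $0<\lambda<1$.

A bump $u$ of width and height $h$ therefore moves the reward by about $h^{1+\lambda}$, while each costly round gives information of order $h^3$. Hiding the bump at one of polynomially many locations, and balancing $h^{-3}\log T$ against $Th^{1+\lambda}$, gives the first line of (1). For $\lambda\in\{0,1/2\}$, all scales are equally hard, and we superpose logarithmically many of them.

The upper bound inverts the same window operation with a periodic weight function. This weight is square integrable exactly when $\lambda>1/2$.

### 1.3 Model and objectives

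The pairs $(S_t,B_t)$ are i.i.d. copies of $(S,B)\sim\nu$, where $\nu$ is an unknown law on $[0,1]^2$. Set
$$\mathrm{gft}_\lambda(p,s,b):=\mathbb I\{s\le p\le b\}M_\lambda(p-s,b-p),\qquad G_\lambda(p):=\mathbb E[\mathrm{gft}_\lambda(p,S,B)].$$
An algorithm $\alpha$ knows $\lambda$ and $T$ and may randomize. Except in Section 3, it receives surplus feedback. Its regret is
$$R^\nu_\lambda(\alpha,T):=\mathbb E\sum_{t=1}^T\Big(\sup_pG_\lambda(p)-G_\lambda(P_t)\Big).$$

Let $\nu_0$ be the uniform law on $[0,1]^2$. We use two classes of laws.

- For $L\ge1$, the class $\mathcal M_L$ contains all laws whose two marginals have densities bounded by $L$. This is the class of Bachoc et al. (2026a) without the independence requirement.
- For $\delta>0$, the class $\mathcal N_\delta$ contains all laws with a density $f$ such that $|f-1|\le\delta$, both marginals are uniform, and, at every price $p$, the law of the two bits and the value $G_1(p)$ are the same as under $\nu_0$.

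Note that $\mathcal N_\delta\subset\mathcal M_1\subset\mathcal M_L$.

### 1.4 Related work

The closest work is Bachoc et al. (2026a). Our truncation plays the role of their centered decomposition and has a bias of the same order. Bachoc et al. (2024) introduced the fair objective in its Rawlsian form, and Bachoc et al. (2026b) treated all nonpositive orders. Both prove linear regret for dependent valuations under two-bit feedback. Our Lemma D.1 is a many-environment variant of the revealing-action template of the latter paper.

For efficiency, Cesa-Bianchi et al. (2024) introduced scouting bandits, whose two-phase design we use. They also constructed dependent laws with bounded densities that two bits cannot distinguish. Cesa-Bianchi et al. (2023) obtained the exponent $3/4$ with two prices against a smoothed adversary, and contrasted it with the exponent $2/3$ available when the gain from trade is observed. Semi feedback, which reveals one trader's valuation, also gives the exponent $2/3$ for efficiency with dependent valuations (Chen et al., 2026; Jin, 2026). We know of no earlier regret bound for a fair objective under surplus feedback.

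On the statistical side, inverting a moving window by telescoping is classical in uniform deconvolution (Groeneboom and Jongbloed, 2003). So is the link between square-integrable weights and root-$n$ estimation (van der Vaart, 1991). Exponents strictly between $2/3$ and $1$ do not occur in finite partial monitoring (Bartók et al., 2014), but Lattimore (2022) constructed them in games with infinitely many outcomes.

## 2 Main regret results under surplus feedback

### 2.1 Representation lemma

Fix $\lambda\in[0,1)$. Set $\sigma:=\lambda$ if $\lambda>0$, and $\sigma:=1/2$ if $\lambda=0$. The three lines of (1) correspond to $\sigma<1/2$, $\sigma=1/2$ and $\sigma>1/2$.

The profile $k(x):=M_\lambda(x,1-x)$ is continuous and concave on $[0,1]$, symmetric about $1/2$, and takes values in $[0,1/2]$. On $(0,1)$,
$$k'(x)=\tfrac12k(x)^{1-\lambda}\big(x^{\lambda-1}-(1-x)^{\lambda-1}\big),$$
which equals $(1-2x)/(2\sqrt{x(1-x)})$ for $\lambda=0$. Therefore
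$$|k'(x)|\le\min(x,1-x)^{\sigma-1},\qquad \lim_{x\downarrow0}x^{1-\sigma}k'(x)=:\kappa>0,\tag{2}$$
with $\kappa=2^{-1/\lambda}$ for $\lambda>0$ and $\kappa=1/2$ for $\lambda=0$.

Write $\{z\}$ for the fractional part of $z$. For a truncation level $h\in[0,1/2]$, define
$$\varphi_h(z):=\begin{cases}k'(\{z\}),&\text{if }z>0\text{ and }h<\{z\}<1-h,\\0,&\text{otherwise.}\end{cases}$$
Let $W(q):=(B-S)\mathbb I\{S\le q\le B\}$, and let $U$ be uniform on $[0,1]$ and independent of $(S,B)$. Set
$$X_h(p):=\varphi_h\Big(\frac{U-p}{W(U)}\Big)\ \text{ if }W(U)>0,\qquad X_h(p):=0\ \text{ otherwise.}$$
One round at a uniform price yields a copy of $X_h(p)$ for all $p$ at once.

**Lemma 2.1 (Representation lemma; proved in Appendix A).** For every law $\nu$, every $p\in[0,1]$ and every $h\in[0,1/2]$, the mean $\mathcal I_h(p):=\mathbb E[X_h(p)]$ exists and lies in $[0,1/2]$. Moreover,
$$G_\lambda(p)=k(0)\,\mathbb E[W(p)]+\mathcal I_0(p),\qquad \mathbb E[X_h(p)^2]\le\int_h^{1-h}k'(x)^2\,\mathrm dx.\tag{3}$$
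If $\nu\in\mathcal M_L$, then
$$0\le k(h)\,\mathbb E[W(p)]+\mathcal I_h(p)-G_\lambda(p)\le\frac{2L}{\sigma}h^{1+\sigma}.\tag{4}$$

### 2.2 The algorithm and its regret upper bound

Let $K$ be the power of two in $[T^{1/3},2T^{1/3})$, and let $\mathcal G:=\{j/K:0\le j<K\}$. Set
$$n:=\lceil r_\lambda(T)\rceil,\qquad h:=\begin{cases}(\log T/T)^{1/(4+\sigma)},&\sigma<1/2,\\T^{-1/3},&\sigma\ge1/2.\end{cases}$$
We take $T$ large enough that $n<T$ and $h\le1/2$. Our bandit subroutine is MOSS. On $K$ stochastic arms with rewards in $[0,1]$, its expected regret at horizon $T$ is at most $49\sqrt{KT}$ (Audibert and Bubeck, 2009).

> **Algorithm 1: Periodic scouting**
>
> 1. Post $n$ independent uniform prices.
> 2. For each $p\in\mathcal G$, let $\widehat{\mathcal I}(p)$ be the average of the $n$ resulting copies of $X_h(p)$. Let $\widetilde{\mathcal I}(p)$ be its projection onto $[0,1/2]$.
> 3. In the remaining rounds, run MOSS on $\mathcal G$ with the rewards $k(h)W_t+\widetilde{\mathcal I}(P_t)$.

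**Theorem 2.2 (Regret upper bound; proved in Appendix B).** Fix $\lambda\in[0,1)$ and $L\ge1$. There is $C=C(\lambda,L)$ such that, for all sufficiently large $T$, Algorithm 1 satisfies
$$\sup_{\nu\in\mathcal M_L}R^\nu_\lambda(\alpha,T)\le C\,r_\lambda(T).$$

### 2.3 Lower bounds near the uniform law

**Theorem 2.3 (Regret lower bound; proved in Appendix E).** Fix $\lambda\in[0,1)$ and $\delta>0$. There are $c,T_0>0$, depending only on $\lambda$ and $\delta$, such that for every $T\ge T_0$ and every randomized algorithm $\alpha$, some $\nu\in\mathcal N_\delta$ satisfies
$$R^\nu_\lambda(\alpha,T)\ge c\,r_\lambda(T).$$

By Theorems 2.2 and 2.3, the minimax regret is $\Theta(r_\lambda(T))$ on each $\mathcal M_L$ and on each $\mathcal N_\delta$. The next result shows that the threshold $1/2$ does not come from allowing rough densities.

**Theorem 2.4 (Smooth densities; proved in Appendix E).** Fix $0<\lambda<1/2$, $\delta>0$ and an integer $\beta\ge1$. There are $A,c,T_0>0$, depending only on $\lambda,\delta,\beta$, with the following property. For every $T\ge T_0$ and every randomized algorithm $\alpha$, there is $\nu\in\mathcal N_\delta$ whose density has all partial derivatives of order at most $\beta$ bounded by $A$, and
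$$R^\nu_\lambda(\alpha,T)\ge c\,T^{\frac{2\beta+3}{3\beta+4+\lambda}}=c\,T^{\frac23+\frac{1-2\lambda}{3(3\beta+4+\lambda)}}.$$

## 3 Linear lower bound without surplus feedback

The same construction shows why we reveal the surplus of individual trades. Its expectation at every price is known in advance on $\mathcal N_\delta$, and this knowledge is not enough.

**Theorem 3.1 (Two-bit feedback; proved in Appendix E).** Fix $\lambda\in[0,1)$ and $\delta>0$. There are $c>0$ and two laws in $\mathcal N_\delta$ with $C^\infty$ densities such that, for every $T$, every algorithm observing only $(Y_t,Z_t)$ has regret at least $cT$ under one of them.

## 4 Conclusions

With bounded marginal densities and surplus feedback, the exponent $2/3$ of Bachoc et al. (2026a) extends to dependent valuations for $1/2\le\lambda<1$. It fails on exactly the range $0<\lambda<1/2$ where they use zooming, and (1) gives the cost of this failure.

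Two questions remain. Our constants depend on $\lambda$, so we do not describe orders that approach $0$ or $1/2$ as $T$ grows. We also do not prove an upper bound matching Theorem 2.4.

## AI Disclosure

This paper, including its proofs, was written by an AI system.

## Appendix A. Proof of Lemma 2.1

Let $k_h:=\max(k,k(h))$. Since $k_h(0)=k_h(1)=k(h)$, the function
$$\Phi(z):=\mathbb I\{z>0\}\big(k_h(\{z\})-k(h)\big)$$
is locally absolutely continuous, and $\Phi'=\varphi_h$ almost everywhere. It vanishes for $z\le0$ and is $1$-periodic for $z\ge0$. Hence
$$\Phi(z)-\Phi(z-1)=\mathbb I\{0\le z\le1\}\big(k_h(z)-k(h)\big).$$

Condition on $(S,B)=(s,b)$. If $b\le s$, then $X_h(p)$, $W(p)$ and the reward all vanish. Otherwise, put $w:=b-s$ and $z:=(b-p)/w$. Then
$$\mathbb E[X_h(p)\mid s,b]=\int_s^b\varphi_h\Big(\frac{q-p}{w}\Big)\mathrm dq=w\int_{z-1}^z\varphi_h=w\,\mathbb I\{s\le p\le b\}\big(k_h(z)-k(h)\big).$$
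This lies in $[0,1/2]$. The same substitution bounds the conditional mean of $|X_h(p)|$ by $\int_0^1|k'|\le1$, and that of $X_h(p)^2$ by $\int_h^{1-h}k'^2$.

By homogeneity and symmetry, the reward is $wk(z)$ when $s\le p\le b$. Taking $h=0$ proves the identity in (3).

The middle expression in (4) is the expectation of $w\,\mathbb I\{s\le p\le b\}(k_h(z)-k(z))$. By (2), this quantity lies between $0$ and $k(h)-k(0)\le h^\sigma/\sigma$. It vanishes unless $s\in[p-h,p]$ or $b\in[p,p+h]$, an event of probability at most $2Lh$. ∎

## Appendix B. Proof of Theorem 2.2

In this appendix, $\nu\in\mathcal M_L$, and $C$ denotes constants depending only on $\lambda$ and $L$. We first observe that the Lipschitz argument of Bachoc et al. (2026a, Lemma C.3) does not need independence.

**Lemma B.1 (Lipschitz rewards).** The function $G_\lambda$ is $L(1+2/\sigma)$-Lipschitz.

*Proof.* For $s<b$, the function $v\mapsto\mathrm{gft}_\lambda(v,s,b)$ jumps by at most $1/2$ at $s$ and at $b$. Between them, its derivative is $k'((v-s)/(b-s))$. By (2) and $b-s\le1$, its values at $p<q$ differ by at most
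$$\tfrac12\mathbb I\{s\in[p,q]\}+\tfrac12\mathbb I\{b\in[p,q]\}+\int_p^q\big[\mathbb I\{s<v\}(v-s)^{\sigma-1}+\mathbb I\{v<b\}(b-v)^{\sigma-1}\big]\mathrm dv.$$
Each term involves a single valuation. Taking expectations and using the marginal density bounds proves the claim. ∎

The next lemma will remove the logarithm when $\sigma>1/2$.

**Lemma B.2 (Increments).** If $\sigma>1/2$, then for all $h\in[0,1/2]$ and $p,q\in[0,1]$,
$$\mathbb E\big[(X_h(p)-X_h(q))^2\big]\le C|p-q|^{2\sigma-1}.$$

*Proof.* We claim that, for every unit interval $J$ and every $x>0$,
$$\int_J\big(\varphi_h(z+x)-\varphi_h(z)\big)^2\mathrm dz\le Cx^{2\sigma-1}.\tag{5}$$
For $x\ge1/2$, this follows from $\int_0^1k'^2<\infty$.

For $x<1/2$, let $\tau:=\max(h,x)$. By (2), the integral of $(\varphi_h-\varphi_\tau)^2$ over any unit interval is at most $2\int_0^xy^{2\sigma-2}\mathrm dy\le Cx^{2\sigma-1}$. It thus suffices to prove (5) for $\varphi_\tau$.

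This function is bounded by $x^{\sigma-1}$. By concavity of $k$, it is monotone on each interval $(j+\tau,j+1-\tau)$, $j\ge0$, and it vanishes elsewhere. Its total variation on any interval of length $2$ is therefore at most $Cx^{\sigma-1}$. Consequently,
$$\int_J|\varphi_\tau(z+x)-\varphi_\tau(z)|\,\mathrm dz\le Cx^{\sigma}.$$
Multiplying by the uniform bound $2x^{\sigma-1}$ on the integrand gives (5).

Now condition on a pair with surplus $w\in(0,1]$ and substitute as in Appendix A. By (5), the conditional second moment is at most $Cw(|p-q|/w)^{2\sigma-1}\le C|p-q|^{2\sigma-1}$. ∎

**Lemma B.3 (Scouting error).** The error $\mathcal E:=\max_{p\in\mathcal G}|\widehat{\mathcal I}(p)-\mathcal I_h(p)|$ satisfies $\mathbb E[\mathcal E]\le Cr_\lambda(T)/T$.

*Proof.* We use the maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). Consider $N$ averages, each of $n$ i.i.d. variables with absolute value at most $D$ and second moment at most $V$. Their largest absolute deviation from their means has expectation at most
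$$C\Big(\sqrt{V\log(2N)/n}+D\log(2N)/n\Big).\tag{6}$$
By (2), we have $|X_h(p)|\le h^{\sigma-1}$.

*Case $\sigma<1/2$.* By (2) and (3), we may take $V=Ch^{2\sigma-1}$. Since $n\ge r_\lambda(T)=h^{-3}\log T$, inequality (6) gives
$$\mathbb E[\mathcal E]\le C(h^{1+\sigma}+h^{2+\sigma})\le Cr_\lambda(T)/T.$$

*Case $\sigma=1/2$.* We may take $V=C\log T$ and $D=T^{1/6}$. Since $n\ge(T\log T)^{2/3}$, inequality (6) gives $\mathbb E[\mathcal E]\le CT^{-1/3}(\log T)^{2/3}$.

*Case $\sigma>1/2$.* Write $K=2^m$ and $p_j:=2^{-j}\lfloor2^jp\rfloor$. For $p\in\mathcal G$,
$$X_h(p)=X_h(0)+\sum_{j=1}^m\big(X_h(p_j)-X_h(p_{j-1})\big).$$
There are at most $2^j$ different increments at level $j$. Each is bounded by $2T^{1/6}$ and, by Lemma B.2, has second moment at most $C2^{-j(2\sigma-1)}$. Also $\mathbb E[X_h(0)^2]\le C$. Applying (6) at each level,
$$\mathbb E[\mathcal E]\le C\sum_{j=0}^m\bigg(\sqrt{\frac{2^{-j(2\sigma-1)}(j+1)}{n}}+\frac{T^{1/6}(j+1)}{n}\bigg)\le CT^{-1/3}.\qquad∎$$

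*Proof of Theorem 2.2.* Given the scouting data, Step 3 is a stochastic bandit problem with rewards in $[0,1]$. Projection onto $[0,1/2]$ does not increase the estimation error, since $\mathcal I_h(p)$ lies in this interval. By (4), the mean of arm $p$ is therefore within $\mathcal E+Ch^{1+\sigma}$ of $G_\lambda(p)$. With Lemma B.1, we get
$$R^\nu_\lambda(\alpha,T)\le n+\frac{CT}{K}+49\sqrt{KT}+2T\big(\mathbb E[\mathcal E]+Ch^{1+\sigma}\big).$$
By Lemma B.3 and the choice of $n,K,h$, every term is at most $Cr_\lambda(T)$. ∎

## Appendix C. The echo construction

From now on, $c,C$ and their numbered versions denote positive constants depending only on $\lambda$ and $\delta$, and also on $\beta$ in the proof of Theorem 2.4. We partition the prices into
$$\mathcal X_0:=[0.4,0.6],\qquad\mathcal X_{\rm info}:=[0,1]\setminus\mathcal X_0.$$

### C.1 The uniform market

Let $G^0$ be the function $G_\lambda$ under $\nu_0$.

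**Lemma C.1.** The function $G^0$ is symmetric about $1/2$ and strictly increasing on $[0,1/2]$. For $p\in\mathcal X_0$,
$$G^0(1/2)-G^0(p)\le2(p-1/2)^2.$$

*Proof.* We have $G^0(p)=\int_0^p\int_0^{1-p}M_\lambda(x,y)\,\mathrm dy\,\mathrm dx$, which is symmetric. By differentiation and homogeneity,
$$(G^0)'(p)=\int_0^1\Big[M_\lambda\big(p(1-p),(1-p)^2y\big)-M_\lambda\big(p(1-p),p^2y\big)\Big]\mathrm dy.$$
This is positive for $0<p<1/2$. Since $M_\lambda(x,ay)\le aM_\lambda(x,y)$ for $a\ge1$, it is at most $\frac14\big((1-p)^2/p^2-1\big)$. On $[0.4,0.5]$, the latter is at most $4(1/2-p)$. Integrating proves the claim. ∎

Set $\gamma:=\big(G^0(1/2)-G^0(0.4)\big)/2\in(0,1/4]$. The classes $\mathcal N_\delta$ increase with $\delta$, so we may assume that $\delta\le\gamma$.

### C.2 The perturbations

Fix a nonzero $C^\infty$ function $g$ supported in $[0.2,0.4]$, with $g\ge0$ on $[0.2,0.3]$, $g\le0$ on $[0.3,0.4]$, and $\int g=0$.

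Fix also $C^\infty$ functions $\xi_0,\xi_1$ supported in $[0.35,0.4]$ such that $\int b^i\xi_j(b)\,\mathrm db=\mathbb I\{i=j\}$ for $i,j\in\{0,1\}$. The function $\Lambda(v,b):=\xi_0(b)+v\xi_1(b)$ then satisfies
$$\int\Lambda(v,b)\,\mathrm db=1,\qquad\int b\,\Lambda(v,b)\,\mathrm db=v.\tag{7}$$

Call $u$ *admissible* if it is $C^\infty$, is supported in $[0.45,0.55]$, and has $\int u=0$. Its reflection $\check u(v):=-u(1-v)$ is then admissible too. Define
$$\rho_u^-(s,b):=g(b-s)u'(b)-\int g(v-s)u'(v)\Lambda(v,b)\,\mathrm dv,$$
$$\rho_u(s,b):=\rho^-_u(s,b)+\rho^-_{\check u}(1-b,1-s).$$
Thus $\rho_u$ is linear in $u$, and
$$\rho_u(s,b)=g(b-s)\big(u'(s)+u'(b)\big)-e_u(s,b),\tag{8}$$
where $e_u$ is smooth and supported in
$$\big([0.05,0.35]\times[0.35,0.4]\big)\cup\big([0.6,0.65]\times[0.65,0.95]\big).$$
The correction $e_u$ serves to restore the marginals and $G_1$. We record three facts.

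- **(P1)** The support of $\rho_u$ lies in $\{0.05\le s\le b\le0.95,\ b-s\le0.4\}$.
- **(P2)** If $s\le p\le b$ for some $p\in\mathcal X_0$, then $e_u(s,b)=0$.
- **(P3)** Integrating by parts in $v$ gives $\|e_u\|_\infty\le C\|u\|_1$. The same bound holds for each partial derivative of $e_u$, with a constant depending also on its order.

In particular, $\|\rho_u\|_\infty\le C_0\|u'\|_\infty$ for some constant $C_0$. Call an admissible $u$ *small* if $C_0\|u'\|_\infty\le\delta$.

**Lemma C.2 (Invariants).** If $u$ is small, then $1+\rho_u$ is the density of a law $\nu_u\in\mathcal N_\delta$.

*Proof.* Let $\mu:=\int wg(w)\,\mathrm dw$. By (7),
$$\int\rho_u^-(s,b)\,\mathrm db=\int(b-s)\rho_u^-(s,b)\,\mathrm db=0.$$
Since $\int g=0$, we have $\int\rho_u^-(s,b)\,\mathrm ds=0$ and $\int(b-s)g(v-s)\,\mathrm ds=\mu$. Also $\int u'(v)\Lambda(v,b)\,\mathrm dv=-\xi_1(b)\int u=0$. Hence
$$\int(b-s)\rho_u^-(s,b)\,\mathrm ds=\mu u'(b).$$
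Adding the reflected identities, we obtain
$$\int\rho_u\,\mathrm db=\int\rho_u\,\mathrm ds=0,\qquad\int(b-s)\rho_u\,\mathrm db=\mu u'(s),\qquad\int(b-s)\rho_u\,\mathrm ds=\mu u'(b).$$
So $1+\rho_u$ is a density with uniform marginals, within $\delta$ of $1$.

By (P1), we have $\mathbb I\{s\le p\le b\}=\mathbb I\{s\le p\}-\mathbb I\{b<p\}$ on the support of $\rho_u$. The probability of trade at $p$ is therefore unchanged, and $2G_1(p)$ changes by $\mu u(p)-\mu u(p)=0$. Finally, the marginals and the probability of trade determine the law of the two bits. ∎

### C.3 Only costly prices are informative

Let $\mathsf P_u^q$ be the law of the surplus feedback at price $q$ under $\nu_u$.

**Lemma C.3 (Information).** Let $\bar u$ and $\bar u+u$ be small. For every $q\in[0,1]$,
$$\chi^2\big(\mathsf P^q_{\bar u+u}\,\|\,\mathsf P^q_{\bar u}\big)\le C_1\|u\|_2^2\;\mathbb I\{q\in\mathcal X_{\rm info}\}.$$

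*Proof.* By Lemma C.2, the three outcomes without trade have the same probabilities under both laws. Under a joint density $f$, extended by zero outside the square, trades with surplus $w\in(0,1)$ have sub-probability density $\int_{q-w}^qf(s,s+w)\,\mathrm ds$. Denote it by $\pi_u(w)$ under $\nu_u$. Then
$$\pi_0(w)=\min(q,1-q,w,1-w),\qquad\pi_{\bar u}\ge\pi_0/2.$$
By (8),
$$\pi_{\bar u+u}(w)-\pi_{\bar u}(w)=g(w)\big(u(q+w)-u(q-w)\big)-\int_{q-w}^qe_u(s,s+w)\,\mathrm ds.\tag{9}$$

If $q\in\mathcal X_0$, the first term vanishes because $q\pm w\notin[0.45,0.55]$ for $w\ge0.2$. The second vanishes by (P2).

For general $q$, (P1) shows that (9) vanishes unless $q\in[0.05,0.95]$ and $w\le0.4$. In that range, $\pi_{\bar u}(w)\ge w/16$. By (P3), the second term of (9) is at most $Cw\|u\|_1$ in absolute value. The divergence is therefore at most
$$C\int_{0.2}^{0.4}\big(u(q+w)-u(q-w)\big)^2\mathrm dw+C\|u\|_1^2\le C_1\|u\|_2^2.\qquad∎$$

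### C.4 The effect on the reward

For admissible $u$, let $\Psi_u(p):=\iint\mathrm{gft}_\lambda(p,s,b)\rho_u(s,b)\,\mathrm ds\,\mathrm db$. If $u$ is small, the expected reward under $\nu_u$ is $G^u=G^0+\Psi_u$. We write $\Delta_u(p):=\max G^u-G^u(p)$ for its gap. Since $|\Psi_u|\le\delta/2\le\gamma/2$, Lemma C.1 gives
$$\Delta_u(p)\ge G^u(1/2)-G^u(p)\ge\gamma\qquad(p\in\mathcal X_{\rm info}).\tag{10}$$

**Lemma C.4 (Reward kernel).** For admissible $u$ and $p\in\mathcal X_0$,
$$\Psi_u(p)=\int_0^{0.15}Q(x)\big(u(p+x)-u(p-x)\big)\,\mathrm dx,\qquad Q(x):=-\int g(w)k'(x/w)\,\mathrm dw.$$
Moreover, $|Q(x)|\le Cx^{\sigma-1}$ on $(0,0.15]$, and $Q(x)\ge cx^{\sigma-1}$ on some interval $(0,x_0]$.

*Proof.* By (P2), the term $e_u$ does not contribute. Put $w=b-s$. Substitute $s=p-x$ in the term of (8) containing $u'(s)$, and $b=p+x$ in the term containing $u'(b)$. In both cases the reward is $wk(x/w)$, so
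$$\Psi_u(p)=\int g(w)\int_0^wwk(x/w)\big(u'(p-x)+u'(p+x)\big)\,\mathrm dx\,\mathrm dw.$$
The last factor is the derivative in $x$ of $u(p+x)-u(p-x)$, which vanishes at $x=0$ and for $x\ge0.15$. Integration by parts gives the formula.

The upper bound on $|Q|$ follows from (2), because $x/w\le3/4$. By (2) and dominated convergence,
$$\lim_{x\downarrow0}x^{1-\sigma}Q(x)=-\kappa\int g(w)w^{1-\sigma}\mathrm dw=\kappa\int g(w)\big(0.3^{1-\sigma}-w^{1-\sigma}\big)\mathrm dw.$$
This is positive by the sign pattern of $g$, since $\sigma<1$. ∎

All our instances are built from one bump. Fix a nonzero odd $C^\infty$ function $\zeta$, supported in $\{1/2\le|x|\le1\}$ and nonnegative on $[1/2,1]$, with $C_0\|\zeta'\|_\infty\le\delta$. Set
$$\zeta_{h,\theta}(v):=\zeta\big((v-\theta)/h\big).$$
Suppose that $h\le x_0$ and $[\theta-h,\theta+h]\subset[0.45,0.55]$. Then $\zeta_{h,\theta}$ is admissible, and
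$$C_0\|\zeta_{h,\theta}'\|_\infty\le\delta/h,\qquad\|\zeta_{h,\theta}\|_2^2\le Ch.\tag{11}$$
Lemma C.4 gives
$$\Psi_{\zeta_{h,\theta}}(\theta)=2\int_0^hQ(x)\zeta(x/h)\,\mathrm dx\ge c_2h^\sigma.\tag{12}$$
If $p\in\mathcal X_0$ and $|p-\theta|\ge2h$, the support of the bump is at distance at least $|p-\theta|/2$ from $p$. The same lemma then gives
$$|\Psi_{\zeta_{h,\theta}}(p)|\le C_2h\,|p-\theta|^{\sigma-1}.\tag{13}$$

## Appendix D. A revealing-action bound with many environments

**Lemma D.1.** Let $N\ge2$ and $\varepsilon,V>0$. Let $\bar u,\bar u+u_1,\dots,\bar u+u_N$ be small, with $\|u_i\|_2^2\le V$. Suppose that the sets
$$A_i:=\{p\in\mathcal X_0:\Delta_{\bar u+u_i}(p)<\varepsilon\}$$
are pairwise disjoint. Then every algorithm $\alpha$ has, under one of the laws $\nu_{\bar u+u_i}$, regret at least
$$c\min\big(V^{-1}\log N,\ \varepsilon T\big).$$

*Proof.* All gaps are at most $1/2$, so disjointness implies $\varepsilon\le1$. Let $n:=\lfloor\log N/(2C_1V)\rfloor$. Let $\alpha'$ follow $\alpha$ until $\alpha$ is about to post its $(n+1)$-th price in $\mathcal X_{\rm info}$. From that round on, $\alpha'$ posts $1/2$. Denote by $\mathbb P$ and $\mathbb P_i$ the laws of its random seed and history under $\nu_{\bar u}$ and $\nu_{\bar u+u_i}$.

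Let $E_i$ be the event that $\alpha'$ posts more than $T/2$ prices in $A_i$. These events are disjoint, so we can fix $i$ with $\mathbb P(E_i)\le1/N$.

Let $\mathcal L_t$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P$ after $t$ rounds, and let $n_t\le n$ count the prices in $\mathcal X_{\rm info}$ posted by then. Under $\mathbb P$,
$$\mathbb E[\mathcal L_t^2\mid\text{seed, past}]=\mathcal L_{t-1}^2\Big(1+\chi^2\big(\mathsf P^{P_t}_{\bar u+u_i}\|\mathsf P^{P_t}_{\bar u}\big)\Big).$$
By Lemma C.3, the process $\mathcal L_t^2e^{-C_1Vn_t}$ is a supermartingale. Hence $\mathbb E[\mathcal L_T^2]\le e^{C_1Vn}\le\sqrt N$. The Cauchy–Schwarz inequality gives
$$\mathbb P_i(E_i)\le\big(\mathbb E[\mathcal L_T^2]\,\mathbb P(E_i)\big)^{1/2}\le N^{-1/4}<0.85.$$

Run $\alpha$ and $\alpha'$ under $\nu_{\bar u+u_i}$ with the same seed and valuations, and work on $E_i^c$. If $\alpha$ posts at least $n+1$ prices in $\mathcal X_{\rm info}$, its gaps sum to at least $\gamma(n+1)$, by (10). Otherwise, the two runs coincide, and at least $T/2$ prices lie outside $A_i$. Each of them has gap at least $\min(\varepsilon,\gamma)\ge\gamma\varepsilon$. The regret is thus at least $0.15\,\gamma\min(n+1,\varepsilon T/2)$. ∎

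## Appendix E. Proofs of the lower bounds

### E.1 Theorem 2.3 for $0\le\lambda\le1/2$

Here $\sigma\le1/2$, and we take $\bar u=0$. We will choose a spacing $\ell$, centers $\theta_i:=1/2+2i\ell$ for $1\le i\le N$, a height $\eta$, and small functions $u_i$ such that, as $T\to\infty$ and uniformly in $i$,
$$\Psi_{u_i}(\theta_i)\ge\eta,\qquad\sup_{p\in\mathcal X_0,\ |p-\theta_i|\ge\ell}|\Psi_{u_i}(p)|=o(\eta),\qquad(N\ell)^2=o(\eta).\tag{14}$$
Assume (14), and let $p\in\mathcal X_0$ satisfy $|p-\theta_i|\ge\ell$. For large $T$, Lemma C.1 gives
$$\Delta_{u_i}(p)\ge G^{u_i}(\theta_i)-G^{u_i}(p)\ge\eta-8(N\ell)^2-o(\eta)\ge\eta/2.$$
With $\varepsilon:=\eta/2$, the sets $A_i$ therefore lie in the disjoint intervals $(\theta_i-\ell,\theta_i+\ell)$, and Lemma D.1 applies. In both constructions below, the conditions of (11)–(13) hold for large $T$.

**The case $\sigma<1/2$.** Take
$$h:=(\log T/T)^{1/(4+\sigma)},\qquad\ell:=h^{7/8},\qquad N:=\lfloor h^{-1/8}\rfloor,\qquad u_i:=h\,\zeta_{h,\theta_i}.$$
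By (11), each $u_i$ is small, and we may take $V=Ch^3$.

By (12), the first condition in (14) holds with $\eta:=c_2h^{1+\sigma}$. By (13), the supremum is at most $C_2h^{1+\sigma}(h/\ell)^{1-\sigma}=o(\eta)$. Finally, $(N\ell)^2\le h^{3/2}=o(\eta)$, because $\sigma<1/2$.

Since $\log N\ge c\log T$, Lemma D.1 gives regret at least
$$c\min\big(h^{-3}\log T,\ Th^{1+\sigma}\big)=c\,r_\lambda(T).$$

**The case $\sigma=1/2$.** Let $\mathcal H$ be the set of integer powers of two in $[T^{-0.22},T^{-0.2}]$. Its cardinality $m$ is of order $\log T$. Take
$$a:=(T\log T)^{-1/3},\qquad\ell:=T^{-0.19},\qquad N:=\lfloor T^{0.01}\rfloor,\qquad u_i:=a\sum_{h\in\mathcal H}h^{-1/2}\zeta_{h,\theta_i}.$$
The supports of the summands have disjoint interiors. By (11), we get $C_0\|u_i'\|_\infty\le\delta aT^{0.33}\le\delta$, so $u_i$ is small. We may also take $V=Ca^2m$.

By (12), the first condition in (14) holds with $\eta:=c_2am$, which is of order $T^{-1/3}(\log T)^{2/3}$. By (13), the supremum is at most $C_2a\sum_{h\in\mathcal H}(h/\ell)^{1/2}\le Ca=o(\eta)$. Finally, $(N\ell)^2\le T^{-0.36}=o(\eta)$.

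Since $\log N\ge cm$, Lemma D.1 gives regret at least
$$c\min\big(a^{-2},\ Ta\log T\big)=c\,(T\log T)^{2/3}.$$
In both cases, the instances belong to $\mathcal N_\delta$ by Lemma C.2. ∎

### E.2 A market with two optimal prices

The remaining proofs perturb a fixed instance with two peaks.

**Lemma E.1.** For every $\lambda\in[0,1)$, there are a small $\bar u$, a price $p^\star$ and $h_1>0$ with the following property. If $0<h\le h_1$ and $0<a\le h/2$, then the functions $\bar u\pm a\zeta_{h,p^\star}$ are small, and their gaps $\Delta_\pm$ satisfy
$$\Delta_+(p)+\Delta_-(p)\ge\tfrac12c_2ah^\sigma\qquad\text{for every }p\in[0,1].\tag{15}$$

*Proof.* We create a dip at $1/2$. Fix $D\ge2$ with $C_2D^{\sigma-1}\le c_2/2$, and let $\bar u:=-\frac12h_0\zeta_{h_0,1/2}$, with $h_0$ to be chosen. By (11), we have $C_0\|\bar u'\|_\infty\le\delta/2$. By Lemma C.1, (12) and (13),
$$G^{\bar u}(1/2+Dh_0)-G^{\bar u}(1/2)\ge\tfrac14c_2h_0^{1+\sigma}-2D^2h_0^2.$$
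This is positive for small $h_0$, since $\sigma<1$. So $1/2$ is not a maximizer of $G^{\bar u}$.

By Lemma C.4, we also have $|\Psi_{\bar u}|\le Ch_0$ on $\mathcal X_0$. With Lemma C.1 and (10), this places all maximizers in $(0.45,0.55)$ when $h_0$ is small enough. Fix such an $h_0$ and a maximizer $p^\star\ne1/2$.

The function $\bar u$ equals its own reflection, so $\nu_{\bar u}$ is invariant under $(s,b)\mapsto(1-b,1-s)$. Thus $1-p^\star$ is also a maximizer. By (12) and (13), there is $h_1>0$ such that, for $h\le h_1$, the bump $\zeta_{h,p^\star}$ is admissible and
$$\Psi_{\zeta_{h,p^\star}}(p^\star)-\Psi_{\zeta_{h,p^\star}}(1-p^\star)\ge c_2h^\sigma-C_2h|2p^\star-1|^{\sigma-1}\ge\tfrac12c_2h^\sigma.$$

Let $u:=a\zeta_{h,p^\star}$. By (11) and $a\le h/2$, the functions $\bar u\pm u$ are small. Since $G^{\bar u+u}+G^{\bar u-u}=2G^{\bar u}$,
$$\Delta_+(p)+\Delta_-(p)\ge G^{\bar u+u}(p^\star)+G^{\bar u-u}(1-p^\star)-2\max G^{\bar u}=\Psi_u(p^\star)-\Psi_u(1-p^\star).$$
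This proves (15). ∎

By (15), Lemma D.1 applies to these two instances with $N=2$, $\varepsilon=c_2ah^\sigma/4$ and $V=Ca^2h$. Every algorithm therefore has, on one of them, regret at least
$$c\min\big(a^{-2}h^{-1},\ Tah^\sigma\big).\tag{16}$$

*Proof of Theorem 2.3 for $1/2<\lambda<1$.* Take $h=h_1$ and $a=T^{-1/3}$ in (16), which is allowed for large $T$. ∎

*Proof of Theorem 2.4.* Take $h=T^{-1/(3\beta+4+\lambda)}$ and $a=h^{\beta+1}$, which is allowed for large $T$. Both terms of the minimum in (16) equal $h^{-(2\beta+3)}$, the claimed rate.

The function $\bar u$ is fixed and smooth. The derivatives of $a\zeta_{h,p^\star}$ up to order $\beta+1$ are bounded independently of $T$. By (8) and (P3), so are the partial derivatives of both densities up to order $\beta$. ∎

*Proof of Theorem 3.1.* Take $h=h_1$ and $a=h_1/2$ in Lemma E.1. By Lemma C.2, the two instances give the same two-bit law at every price. An algorithm that sees only these bits therefore posts prices with the same law under both. By (15), its two regrets sum to at least $\frac12c_2ah^\sigma T$. ∎
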